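# The Proximal Linearized Algorithm for Dual Quaternion Hand-Eye Calibration: Convergence to a Global Minimizer for Generic, Nearly Exact Data, with a Sharp Radius

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Chen and Li treated hand-eye calibration by a proximal linearized algorithm on the set of unit dual quaternions. They proved that bounded subsequences of its iterates are asymptotically stationary. We strengthen this theorem, without changing the algorithm, for data near an exactly solvable instance with two nonparallel rotation axes. For exact data, the iterates are bounded and converge from every feasible initial point. For data with errors $\sigma$ and $\sigma'$ in the standard and dual parts, we assume a nondegeneracy condition on the instance and a nonresonance condition on the step sizes. Both hold for almost every instance. The iterates then converge linearly to a global minimizer from almost every feasible initial point of norm at most $c\min\{\sigma^{-1/3},1/\sigma'\}$, where $c>0$ does not depend on the errors. Neither exponent can be improved. On an open set of instances, suitable arbitrarily small errors produce open sets of initial points, with norms of these orders, whose iterates converge to nonoptimal points or tend to infinity.

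**Key words:** *unit dual quaternion, hand-eye calibration, proximal linearized algorithm, bounded iterates, strict saddle, linear convergence*

**Mathematics Subject Classification:** *65K05, 90C26, 90C30, 90C90*

## 1 Introduction

Hamilton's quaternions describe rotations of space. Clifford's dual quaternions $\breve q=q+\epsilon q'$, where $\epsilon^2=0$, extend this description to rigid motions. Hand-eye calibration asks for the rigid motion between a robot gripper and a camera attached to it [13]. In dual quaternion form [3], one is given unit dual quaternions $\breve a_i,\breve b_i$ and seeks a unit dual quaternion $\breve q$ with

$$\breve a_i\breve q=\breve q\breve b_i,\qquad i=1,\dots,m. \tag{1.1}$$

Measured data satisfy (1.1) only approximately, so a residual is minimized.

One group of methods uses linear algebra or global optimization. It includes the closed-form solutions of [3, 13], the polynomial optimization approach of [5] and the regularization-patching method of [2]. Dekel, Härenstam-Nielsen and Caccamo [4] reduced the least squares problem, under a full-rank assumption, to a one-dimensional concave maximization. They also observed that a randomly initialized local solver can return a higher cost.

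A second group consists of local iterations, such as that of Horaud and Dornaika [7]. Li, Chen and Li [10] computed the projection onto the unit dual quaternion set and built a proximal linearized algorithm on it. The degenerate cases of the projection were completed in [11]. The convergence theorem [10, Theorem 4.3] states that the stationarity residual tends to zero along bounded subsequences. General theory gives two further tools. Bounded iterates converge [1], and sufficiently regular iterations almost never converge to strict saddles [9, 12].

These results do not say whether the iterates are bounded, or whether their limit solves the calibration problem. Both questions are delicate. The objective has unbounded level sets for exact data, and such functions can have spurious minima at infinity [8]. Quadratic problems with two quadratic constraints can also have nonglobal local minimizers [14].

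In this paper, we answer both questions near an exactly solvable instance with two nonparallel rotation axes. All initial points are feasible.

1. For exact data, every run is bounded and converges (Theorem 4.6).
2. Under two explicit conditions, which hold for almost every instance, the algorithm converges linearly to a *global* minimizer from almost every initial point of norm at most $c\min\{\sigma^{-1/3},1/\sigma'\}$ (Theorem 4.7). Here $\sigma$ and $\sigma'$ are the errors in the standard and dual parts of the data. The radius is infinite for exact data.
3. Both exponents are optimal on an open set of instances (Theorem 5.1 and Example 5.2). In particular, arbitrarily small translation errors can produce runs with no bounded subsequence.
4. For exact data with nonresonant steps and a simple least eigenvalue of a certain $3\times3$ matrix, almost every run finds the solution if and only if one explicit number is nonzero (Theorem 5.3).

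The main new tool is an inequality that controls the iterates in the unbounded direction (Lemma 4.4). The passage from boundedness to convergence is taken from [1], and the saddle avoidance argument follows [9, 12].

Section 2 describes the objective and the assumptions. Section 3 studies the regularity of the projection. Convergence is proved in Section 4 and sharpness in Section 5. Section 6 concludes.

## 2 Preliminaries on Dual Quaternions

We identify quaternions with vectors in $\mathbb R^4$, and $q+\epsilon q'$ with $x=(q,q')\in\mathbb R^8$. The unit dual quaternions form the connected six-dimensional analytic manifold

$$\Omega=\{(q,q'):\|q\|=1,\ q\cdot q'=0\}.$$

"Almost every" and "null" refer to its volume measure. Define symmetric matrices $E,J$ by $Ex=(q,0)$ and $Jx=(q',q)$. For $x\in\Omega$, these two vectors are a basis of the normal space. The tangent space is denoted by $T_x$.

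Let $L(a)$ and $R(a)$ be the matrices of left and right multiplication by $a$. Stack the matrices $L(a_i)-R(b_i)$ into $A\in\mathbb R^{4m\times4}$, and the matrices $L(a_i')-R(b_i')$ into $B$. The problem of [10] is

$$\min_{x\in\Omega}\ f(x)=\tfrac12\|Aq\|^2+\tfrac12\|Bq+Aq'\|^2=\tfrac12x^\top Hx. \tag{2.1}$$

For $x\in\Omega$ and $\lambda,\mu\in\mathbb R$, put

$$Z=H-\lambda E-\mu J,\qquad e=Zx. \tag{2.2}$$

The minimum of $\|e\|$ over $(\lambda,\mu)$ is $\|\operatorname{grad}f(x)\|$, the stationarity residual of [10]. A point is *stationary* if $e=0$ for some multipliers $(\lambda,\mu)$. These are then unique, and $\lambda=2f(x)$. A stationary point is a *strict saddle* if the form $Z$ takes a negative value on $T_x$.

Throughout, we fix *reference data*, with associated $A_0,B_0,H_0,f_0$, that satisfy the following assumption.

**(A1)** System (1.1) has a solution $x^*=(q^*,q^{*\prime})\in\Omega$, and two of the quaternions $a_i$ do not commute, that is, two rotation axes are not parallel.

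**Lemma 2.1.** *We have $\ker A_0=\mathbb Rq^*$ and $\ker H_0=\operatorname{span}\{x^*,z\}$, where $z=(0,q^*)$.*

*Proof.* Since $b_i=\bar q^*a_iq^*$, the equation $A_0p=0$ says that $p\bar q^*$ commutes with every $a_i$. Hence $p\bar q^*$ is real. Clearly $x^*,z\in\ker H_0$, as noted in [10, Theorem 4.1]. If $H_0x=0$, then $A_0q=0$. After subtracting a multiple of $x^*$ we may assume $q=0$, and then $A_0q'=0$. □

The substitution $(q,q')\mapsto(q\bar q^*,q'\bar q^*)$ is orthogonal and preserves $\Omega$. We work in the new variables and keep the names of the matrices. Write $q=(y,v)$ and $q'=(s,v')$, with $y,s\in\mathbb R$ and $v,v'\in\mathbb R^3$. Let $\mathbf 1=(1,0,0,0)$. Then $x^*=(1,0;0,\tau)$ for some $\tau\in\mathbb R^3$, and $z=(0,0;1,0)$. The constraints are

$$y^2+\|v\|^2=1,\qquad ys+v\cdot v'=0. \tag{2.3}$$

Moreover, $x=yx^*+sz+(0,v;0,w)$ with $w=v'-y\tau$.

Let $Q$ be the $6\times6$ principal submatrix of $H_0$ for the variables $(v,v')$, with $3\times3$ blocks $Q_{jk}$. It is positive definite by Lemma 2.1, and $f_0(x)=\frac12(v,w)^\top Q(v,w)$. In particular, $f_0$ is constant on each feasible line $\{(0,v;s,0):s\in\mathbb R\}$, so it is not coercive. Put

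$$\Gamma=-Q_{22}^{-1}Q_{21},\qquad S=Q_{11}+Q_{12}\Gamma\succ0,$$

and let $\lambda_1$ be the least eigenvalue of $S$. A similar Schur complement is used in [4]. We have

$$Q(v,w)=(\lambda v,0)\iff Sv=\lambda v\ \text{ and }\ w=\Gamma v. \tag{2.4}$$

For the actual data, define

$$\sigma=\|A-A_0\|,\quad \sigma'=\|B-B_0\|,\quad \delta=\sigma+\sigma',\quad \rho=\min\{\sigma^{-1/3},1/\sigma'\}\in(0,\infty].$$

The algorithm has two parameters $\eta,\kappa_0>0$. The letters $c$ and $C$ denote positive constants that depend only on the reference data and on $\eta,\kappa_0$. We assume $\sigma,\sigma'\le1$, so that

$$\|H-H_0\|\le C\delta,\qquad \|Hz\|\le C\sigma,\qquad \langle z,Hx\rangle=\langle A\mathbf 1,Bq+Aq'\rangle. \tag{2.5}$$

With $\hat s=s+\tau\cdot v$, definition (2.2) gives the two identities

$$\langle z,e\rangle=\langle z,Hx\rangle-\mu y,\qquad \langle x^*,e\rangle=\langle x^*,Hx\rangle-\lambda y-\mu\hat s. \tag{2.6}$$

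**Lemma 2.2.** *Every stationary point $x\ne\pm x^*$ of $f_0$ satisfies*

$$y=0,\qquad v\cdot v'=0,\qquad Q(v,v')=\lambda(v,0)+\mu(v',v). \tag{2.7}$$

*If $u^\top\Gamma u\neq0$ for every eigenvector $u$ of $S$ belonging to $\lambda_1$, then $x$ is a strict saddle.*

*Proof.* Since $\Omega\cap\ker H_0=\{\pm x^*\}$, we have $\lambda>0$. By (2.6), $\mu y=0$ and $\lambda y+\mu\hat s=0$. Hence $y=0$ and $\mu\hat s=0$, and (2.7) follows.

If $\mu\ne0$, then $y=\hat s=0$, which says that $x^*\in T_x$. Moreover $x^{*\top}Zx^*=-\lambda<0$.

If $\mu=0$, then (2.4) shows that $Sv=\lambda v$ and $v^\top\Gamma v=0$. Thus $\lambda>\lambda_1$. Let $u$ be a unit eigenvector for $\lambda_1$. On the vectors $x^*$ and $(0,u;0,\Gamma u)$, the form $Z$ has the matrix $\operatorname{diag}(-\lambda,\lambda_1-\lambda)$. Choose $p\neq0$ in their span with $\langle Jx,p\rangle=0$. Then $p-\langle Ex,p\rangle x\in T_x$. Since $Zx=0$, the form $Z$ is negative on this vector. □

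The last step is a case of the index restriction for local minimizers found in [14].

**Lemma 2.3.** *There is a neighborhood $V$ of $x^*$ in $\Omega$ with the following properties for all small $\delta$. Problem (2.1) has exactly two global minimizers $\pm\hat x$, and $\|\hat x-x^*\|\le C\delta$. The point $\hat x$ is the only stationary point in $V$, and $f-f(\hat x)\le C\|\operatorname{grad}f\|^2$ on $V$.*

*Proof.* Let $x\in\Omega$ satisfy $f(x)\le f(x^*)$. Since $f(x^*)\le C\delta^2$, we get $\|A_0q\|\le C\delta$, and so $\|v\|\le C\delta$. By (2.3), $|s|\le C\delta\|v'\|$. The identity $B_0q+A_0q'=B_0(0,v)+A_0(0,w)$ now gives $\|w\|\le C\delta(1+\|w\|)$. Hence $x$ lies within $C\delta$ of $\pm x^*$, and the minimum is attained.

At $x^*$ the multipliers of $f_0$ vanish, and $T_{x^*}\cap\ker H_0=\{0\}$. So $f_0$ has a positive definite Hessian there. Therefore $f$ is uniformly strongly convex on a fixed coordinate ball $V$ for small $\delta$. This and $f(-x)=f(x)$ give the remaining claims. □

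The main theorem uses two more assumptions on the reference data.

**(A2)** Every eigenvector $u$ of $S$ satisfies $u^\top\Gamma u\ne0$.

**(A3)** For each $\kappa\in\{\kappa_02^{-j}:j\ge0\}$, the matrix $I-\kappa H_0$ and its compression to $T_{x^*}$ are invertible, and $1-\kappa\lambda-\kappa^2\mu^2\ne0$ at every stationary point of $f_0$.

**Proposition 2.4.** *Fix $m\ge2$ and $\kappa_0>0$. For almost every $(\breve a_1,\dots,\breve a_m,\breve q^*)\in\Omega^{m+1}$, the data with $\breve b_i=(\breve q^*)^{-1}\breve a_i\breve q^*$ satisfy (A1)–(A3), and $S$ has simple eigenvalues.*

*Proof.* A nonzero analytic function on the connected manifold $\Omega^{m+1}$ vanishes only on a null set. This settles (A1). Since the step sizes are countable, we may fix one $\kappa$. The two determinants in (A3) are analytic in the data, and they equal $1$ when all $\breve a_i=1$.

Let $E_6,J_6$ be the $6\times6$ analogues of $E,J$, and put $p(\lambda,\mu)=\det(Q-\lambda E_6-\mu J_6)$. Suppose that this matrix has a null vector $X=(v,v')\neq0$ with $v\cdot v'=0$. Its adjugate is then a multiple of $XX^\top$, so

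$$p(\lambda,\mu)=\partial_\mu p(\lambda,\mu)=0. \tag{2.8}$$

The same holds if its kernel has dimension at least two. Hence a failure of (A2), or a multiple eigenvalue of $S$, gives a solution of (2.8) on the line $\mu=0$. By (2.7), a failure of the last part of (A3) gives a solution on the parabola $\lambda=1/\kappa-\kappa\mu^2$.

On these curves $p$ has degree at most $3$ in $\lambda$ and at most $6$ in $\mu$, respectively. The two resultants of $p$ and $\partial_\mu p$ along the curves are polynomials in $Q$. It suffices to find one instance for which these degrees are attained and (2.8) has no complex solution on either curve.

Take $\breve q^*=1$, $\breve a_i=1$ for $i\ge3$, and

$$\breve a_i=\cos\theta_i+n_i\sin\theta_i+\epsilon\gamma\tan\theta_i\,(-\sin\theta_i+n_i\cos\theta_i),\qquad i=1,2,$$

where $n_1=\mathbf i$, $n_2=\mathbf j$ and $\gamma\neq0$. Then $B_0=\gamma A_0$, and

$$p=\prod_{j=1}^3p_j,\qquad p_j=m_j^2-(\lambda-2\gamma\mu)m_j-\mu^2,$$

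where $(m_1,m_2,m_3)=4(\sin^2\theta_2,\ \sin^2\theta_1,\ \sin^2\theta_1+\sin^2\theta_2)$. Choose $\theta_i\in(0,\pi/2)$ so that the $m_j$ are distinct and differ from $1/\kappa$. Then both degrees are attained.

A solution of (2.8) is of one of two kinds.

- If $p_j=\partial_\mu p_j=0$, then $\mu=\gamma m_j$ and $\lambda=(1+\gamma^2)m_j$. This point lies on the parabola for only finitely many $\gamma$.
- If $p_j=p_k=0$ with $j\neq k$, then $\mu^2=-m_jm_k$ and $\lambda=m_j+m_k+2\gamma\mu$. Here $\mu^2$ is real and $\lambda$ is not, so the point is not on the parabola.

In both cases $\mu\neq0$. A generic $\gamma$ gives the required instance. □

## 3 Projection onto the Unit Dual Quaternion Set

Let $P$ be the Euclidean projection onto $\Omega$, which may be set-valued. Its computation is treated in [10, 11]. We need its regularity. For $x\in\Omega$, let $\Pi_x$ be the orthogonal projector onto $T_x$, and write $M_T=\Pi_xM|_{T_x}$ for the compression of a matrix $M$. The matrix $K=I-\alpha E-\beta J$ is positive definite if $1-\alpha-\beta^2>0$, and singular positive semidefinite if $1-\alpha-\beta^2=0$.

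**Lemma 3.1.** *If $x\in P(b)$, then $b=Kx$ for some $K=I-\alpha E-\beta J\succeq0$. The set*

$$O=\{Kx:\ x\in\Omega,\ K=I-\alpha E-\beta J\succ0\}$$

*is open. It contains $\Omega$ and every $b$ whose two halves are linearly independent. On $O$, the projection is single-valued and analytic, with $P(Kx)=x$ and $dP(Kx)=K_T^{-1}\Pi_x$.*

*Proof.* The first-order condition at $x\in P(b)$ is $b=Kx$. Whenever $b=Kx$ and $x,\tilde x\in\Omega$, we have

$$\|\tilde x-b\|^2-\|x-b\|^2=(\tilde x-x)^\top K(\tilde x-x). \tag{3.1}$$

Thus $K$ is nonnegative on $T_x$ if $x\in P(b)$. Take a unit vector $p$ orthogonal to $q$ and $q'$. Then $(p,\beta p)\in T_x$, and the form $K$ has the value $1-\alpha-\beta^2$ on it. So $K\succeq0$. If $K$ is singular, the halves of $Kx$ are linearly dependent.

If $K\succ0$, then (3.1) shows that $x$ is the only projection of $Kx$. Hence $(x,\alpha,\beta)\mapsto Kx$ is injective where $K\succ0$. Its differential is $K\dot x-\dot\alpha Ex-\dot\beta Jx$, with tangential part $K_T\dot x$, and so it is invertible. The inverse function theorem completes the proof. □

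**Lemma 3.2.** *Let $D$ be an invertible $8\times8$ matrix, $U=\Omega\cap D^{-1}O$, and $G(x)=P(Dx)$ for $x\in U$. Suppose that $dG$ is invertible at one point of $U$. Then $\Omega\setminus U$ is null, and preimages of null sets under $G$ are null.*

*Proof.* The vectors with linearly dependent halves form a closed semialgebraic cone of dimension five. So does the preimage of this cone under $D$. Each ray meets $\Omega$ at most once, so this preimage meets $\Omega$ in a set of dimension at most four. The complement of that set in $\Omega$ is connected, dense and contained in $U$. Thus $U$ is connected and has full measure.

The Jacobian of $G$ is analytic on $U$ and not identically zero. Therefore $G$ is a local diffeomorphism outside a null set, which proves the last claim. □

## 4 Convergence of the Proximal Linearized Algorithm

We recall Algorithm 2 of [10], where the choice $\kappa_0=1$ is made.

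**Algorithm.** Choose $x_1\in\Omega$. For $t=1,2,\dots$, try $\kappa_t=\kappa_{t-1},\kappa_{t-1}/2,\kappa_{t-1}/4,\dots$ until the computed point $x_{t+1}\in P(x_t-\kappa_tHx_t)$ satisfies

$$f(x_{t+1})\le f(x_t)-\tfrac\eta2\|r_t\|^2,\qquad r_t:=x_{t+1}-x_t. \tag{4.1}$$

A *run* is any sequence obtained in this way, with arbitrary choices when the projection is not unique. The test succeeds once $\kappa_t\le1/(\|H\|+\eta)$ [10, Lemma 4.2]. Hence all steps lie in a finite set $\mathcal K\subset\{\kappa_02^{-j}\}$ that does not depend on the noise, and $\kappa_t$ is eventually constant.

By Lemma 3.1, there are $\lambda_t,\mu_t$ with

$$(I-\kappa_t\lambda_tE-\kappa_t\mu_tJ)x_{t+1}=(I-\kappa_tH)x_t,\qquad I-\kappa_t\lambda_tE-\kappa_t\mu_tJ\succeq0. \tag{4.2}$$

The vector (2.2) at $(x_{t+1},\lambda_t,\mu_t)$ is therefore

$$e_t=(H-\kappa_t^{-1}I)r_t,\qquad\text{and so}\qquad \|\operatorname{grad}f(x_{t+1})\|\le\|e_t\|\le C\|r_t\|. \tag{4.3}$$

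**Lemma 4.1.**

*(i) Every run satisfies $\sum_t\|r_t\|^2\le2f(x_1)/\eta$. A run with a cluster point converges to a stationary point.*

*(ii) Suppose that $0\le f(x_{t+1})-\bar f\le C\|\operatorname{grad}f(x_{t+1})\|^2$ for some $\bar f\in\mathbb R$. Then*

$$f(x_{t+1})-\bar f\le\nu\,(f(x_t)-\bar f),\qquad \|r_t\|^2\le\tfrac2\eta(f(x_t)-\bar f),$$

*where $\nu<1$ depends only on the constants.*

*Proof.* Summing (4.1) gives the first bound. We use [1, Theorem 2.9]: for a proper lower semicontinuous semialgebraic function, a sequence with sufficient decrease and with subgradients of size $O(\|r_t\|)$ converges to a critical point, provided that a subsequence converges together with its function values. By (4.1) and (4.3), this applies to $f$ plus the indicator of $\Omega$.

For (ii), (4.1) and (4.3) give $f(x_{t+1})-\bar f\le C(f(x_t)-f(x_{t+1}))$. Rearranging gives the first inequality, and (4.1) gives the second. □

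**Lemma 4.2.** *Assume (A3), and let $\delta$ be small. For almost every $x_1\in\Omega$, no run converges to a strict saddle at which $1-\kappa\lambda-\kappa^2\mu^2\ne0$ for all $\kappa\in\mathcal K$.*

*Proof.* Define $U_\kappa$ and $G_\kappa$ as in Lemma 3.2, with $D=I-\kappa H$. If $H=H_0$, then $x^*\in U_\kappa$ and $dG_\kappa(x^*)=(I-\kappa H_0)_T$. By (A3) and continuity, Lemma 3.2 applies to every $\kappa\in\mathcal K$ when $\delta$ is small.

Let $\bar x$ be a strict saddle with $K=I-\kappa\lambda E-\kappa\mu J\succ0$. Since $D=K-\kappa Z$ and $Z\bar x=0$, Lemma 3.1 shows that $\bar x\in U_\kappa$ is a fixed point of $G_\kappa$, with

$$dG_\kappa(\bar x)=I-\kappa K_T^{-1}Z_T.$$

This map has an eigenvalue greater than $1$.

We use the center-stable manifold theorem [6, Theorem 5.1] in the form stated in [12, Theorem 5]. If the differential of a $C^1$ map at a fixed point has an eigenvalue of modulus greater than $1$, then the fixed point has an open neighborhood such that the points whose orbits stay in it form a null set. For each $\kappa$, countably many such neighborhoods cover all the points $\bar x$ above. Let $N_0$ be the union of the corresponding null sets and of the sets $\Omega\setminus U_\kappa$. Put

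$$N_{k+1}=N_k\cup\bigcup_{\kappa\in\mathcal K}G_\kappa^{-1}(N_k).$$

Every $N_k$ is null by Lemma 3.2.

Suppose that a run with final step $\kappa$ converges to a saddle as in the statement. By (4.3), $(\lambda_t,\mu_t)$ converges to the multipliers of the limit. By (4.2), the limiting matrix $K$ is positive semidefinite. It is nonsingular by hypothesis, so $K\succ0$. Hence $x_t\in N_0$ for some $t$. Backward induction gives $x_1\in N_{t-1}$. □

We now turn to boundedness. The next lemma shows that only the coordinate $s$ can be large at an almost stationary point.

**Lemma 4.3.** *Let $\sigma$ be small, $x\in\Omega$ and $\sigma|s|\le1$. For all $\lambda,\mu\in\mathbb R$,*

$$\|v'\|+|\lambda|+|\mu|(1+|s|)+|ys|\le C(1+\|e\|).$$

*Proof.* By (2.5), $\|Hx\|\le C(1+\|v'\|)$. Taking inner products of $e$ with $(q,0)$, $(0,q)$ and $(q',0)$ gives

$$|\lambda|+|\mu|(1+\|q'\|)\le3(\|Hx\|+\|e\|)\le C(1+\|v'\|+\|e\|). \tag{4.4}$$

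Since $\|q'\|\ge\|v'\|$, this implies $|\mu|\le C(1+\|e\|)$.

The second half of $e$ is $A^\top(Bq+Aq')-\mu q$. Its inner product with $(0,v')$ yields

$$\|A(0,v')\|^2\le\|v'\|\,(C+|\mu|+\|e\|).$$

For small $\sigma$, Lemma 2.1 gives $\|A(0,v')\|\ge c\|v'\|$. Hence $\|v'\|\le C(1+\|e\|)$. Now use (4.4) and $|ys|=|v\cdot v'|$. □

**Lemma 4.4.** *Assume (A2). There are constants $\ell\ge1$, $c_1\in(0,1]$ and $c_2>0$ such that*

$$s\,\langle z,e\rangle\ \ge\ \frac{c_2}{s^2}-C\|e\|^2 \tag{4.5}$$

*for all $\lambda,\mu\in\mathbb R$ and all $x\in\Omega$ with $\ell\le|s|\le c_1\rho$. If $\delta=0$, then (4.5) holds with $c_2=0$ without (A2).*

*Proof.* The range of $s$ gives

$$\sigma|s|^3\le c_1,\qquad \delta|s|\le2c_1. \tag{4.6}$$

Thus Lemma 4.3 applies when $\ell$ is large. No constant $C$ below depends on $c_1$, which is chosen last.

First let $\|e\|\le\varepsilon_0$, where $\varepsilon_0\le1$ will be fixed shortly. By Lemma 4.3, $v'$ and $\lambda$ are bounded, and $|y|+|\mu|\le C/|s|$. By (2.5) and (4.6),

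$$\|(H-H_0)x\|\le C(\delta+\sigma|s|)\le C/|s|. \tag{4.7}$$

The $(v,v')$ components of (2.2) therefore give

$$\|Q(v,v')-(\lambda v,0)\|+\big|\|v\|-1\big|\le\|e\|+C/|s|.$$

By compactness and (2.4), the triple $(v,v',\lambda)$ is as close as we wish to the compact set

$$\{(u,\Gamma u,\lambda'):\ Su=\lambda'u,\ \|u\|=1\},$$

provided that $\varepsilon_0$ is small and $\ell$ is large. Fix $\varepsilon_0$ and $\ell$ so that $\lambda\ge\lambda_1/2$ and $\frac12\le s/\hat s\le2$. Under (A2), we can also ensure $|ys|=|v\cdot v'|\ge d_0$ for a constant $d_0>0$.

Eliminating $\mu$ from the two identities (2.6) gives

$$s\langle z,e\rangle=s\langle z,Hx\rangle+\frac s{\hat s}\Big(\lambda y^2+y\langle x^*,e\rangle-y\langle x^*,Hx\rangle\Big).$$

Here $|\langle z,Hx\rangle|\le C\sigma$ by (2.5). Also $|\langle x^*,Hx\rangle|\le C(\delta+\sigma|s|)$ by (4.7), since $H_0x^*=0$. Young's inequality now yields

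$$s\langle z,e\rangle\ge\frac{\lambda_1}8y^2-C\|e\|^2-C\Big(\sigma|s|+\frac\delta{|s|}\Big).$$

If $\delta=0$, this proves the claim with $c_2=0$. Under (A2), the first term is at least $\lambda_1d_0^2/(8s^2)$. By (4.6), the last term has size at most $3Cc_1/s^2$. A small $c_1$ gives (4.5) with $c_2=\lambda_1d_0^2/16$.

Now let $\|e\|>\varepsilon_0$. By (2.5), (2.6) and Lemma 4.3,

$$|s\langle z,e\rangle|\le C\sigma|s|(1+\|e\|)+|\mu|\,|ys|\le C(1+\|e\|)^2\le C\|e\|^2.$$

Also $c_2/s^2\le C\|e\|^2$. So (4.5) holds after enlarging $C$. □

**Lemma 4.5.** *Assume (A2) or $\delta=0$. There is $c>0$ such that every run with $\|x_1\|\le c\rho$ satisfies $|s_t|\le c_1\rho$ and $\|x_t\|\le C\|x_1\|$ for all $t$.*

*Proof.* Since $\|x_1\|\ge1$, the hypothesis forces $\sigma\le c^3$ and $\sigma'\le c$. Thus the noise is small when $c$ is small.

Suppose that $\ell\le|s_{t+1}|\le c_1\rho$. By (4.3), $s_{t+1}-s_t=\kappa_t(\langle Hz,r_t\rangle-\langle z,e_t\rangle)$. Lemma 4.4 gives

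$$s_{t+1}^2-s_t^2\le2s_{t+1}(s_{t+1}-s_t)\le2\kappa_t\Big(C\sigma|s_{t+1}|\,\|r_t\|+C\|r_t\|^2-\frac{c_2}{s_{t+1}^2}\Big)\le C\|r_t\|^2.$$

If $\delta=0$, the last step is immediate. Otherwise it follows from $\sigma|s_{t+1}|\le1/|s_{t+1}|$ and Young's inequality. Consequently, whenever $|s_{t+1}|\le c_1\rho$,

$$\max\{s_{t+1}^2,\ell^2\}\le\max\{s_t^2,\ell^2\}+C\|r_t\|^2. \tag{4.8}$$

By Lemma 4.1, $\sum_t\|r_t\|^2\le C\|x_1\|^2$. Suppose that $|s_1|,\dots,|s_t|\le c_1\rho$. Summing (4.8) gives $|s_t|\le C\|x_1\|$. Hence

$$|s_{t+1}|\le|s_t|+\|r_t\|\le C_1\|x_1\|,$$

with $C_1\ge1$ independent of $t$ and $c$. If $c\le c_1/C_1$, then $|s_{t+1}|\le c_1\rho$, and the induction continues.

Finally, $\|A(0,v_t')\|\le\sqrt{2f(x_1)}+C+\sigma|s_t|$, so $\|v_t'\|\le C\|x_1\|$. □

**Theorem 4.6.** *Let the data be exact and satisfy (A1).*

*(i) Every run satisfies $\|x_t\|\le C\|x_1\|$ and converges to a stationary point.*

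*(ii) Suppose also that (A3) holds, and that $u^\top\Gamma u\ne0$ for all eigenvectors $u$ of $S$ belonging to $\lambda_1$. Then, for almost every $x_1\in\Omega$, every run converges R-linearly to $x^*$ or $-x^*$.*

*Proof.* Part (i) follows from Lemma 4.5 with $\rho=\infty$ and Lemma 4.1(i). By Lemmas 2.2 and 4.2, the limit is $\pm x^*$ for almost every $x_1$. Once the run stays in $\pm V$, Lemmas 2.3 and 4.1(ii) show that $\|r_t\|=O(\nu^{t/2})$. Summing over the tail proves R-linear convergence. □

We can now state the main result.

**Theorem 4.7.** *Let the reference data satisfy (A1) and (A2). There are $c,C>0$ and $\nu\in(0,1)$, independent of the noise, such that the following holds for all data and all $x_1\in\Omega$ with*

$$\|x_1\|\le c\,\min\{\sigma^{-1/3},\,1/\sigma'\}. \tag{4.9}$$

*(i) Problem (2.1) has exactly two global minimizers $\pm\hat x$, and $\|\hat x-x^*\|\le C\delta$.*

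*(ii) Every run satisfies $\|x_t\|\le C\|x_1\|$ and converges. Its limit $x_\infty$ is a strict saddle or one of $\pm\hat x$. In the latter case,*

$$\limsup_{t\to\infty}\|x_t-x_\infty\|^{1/t}\le\sqrt\nu .$$

*(iii) If (A3) also holds, then $x_\infty=\pm\hat x$ for almost every $x_1$ satisfying (4.9).*

*Proof.* By decreasing $c$, we may assume that $\delta$ is as small as needed. Part (i) is Lemma 2.3. By Lemmas 4.5 and 4.1, every run obeys the stated bound and converges to a stationary point with $|s|\le c_1\rho$.

Consider all stationary points with $|s|\le c_1\rho$. Inequality (4.5) with $e=0$ shows that they satisfy $|s|<\ell$. By Lemma 4.3, these points and their multipliers lie in a compact set that does not depend on the noise.

Take any sequence of such points, for data with $\delta\to0$. A subsequence converges, with its multipliers, to a stationary point of $f_0$. If the limit is $\pm x^*$, then the points eventually equal $\pm\hat x$, by Lemma 2.3. Otherwise the limit is a strict saddle, by Lemma 2.2. Under (A3), it also satisfies $1-\kappa\lambda-\kappa^2\mu^2\ne0$ for all $\kappa\in\mathcal K$. Both properties persist under small changes of $(x,\lambda,\mu,H)$.

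It follows that, for small $\delta$, every stationary point with $|s|\le c_1\rho$ other than $\pm\hat x$ is a strict saddle. Under (A3), it is one of the saddles covered by Lemma 4.2. This proves (iii) and the alternative in (ii). The rate follows from Lemmas 2.3 and 4.1(ii), as in Theorem 4.6. □

In particular, assume (A1)–(A3) and draw $x_1$ from any probability density on $\Omega$. The probability of missing the global minimizers is then at most that of the event $\|x_1\|>c\rho$.

## 5 Sharpness of the Convergence Theorems

In this section $\lambda_1$ is assumed to be simple, with unit eigenvector $v_1$. Put

$$d=v_1^\top\Gamma v_1,\qquad \omega=B_0(0,v_1)+A_0(0,\Gamma v_1),$$

and let $\omega_1,\dots,\omega_m\in\mathbb R^4$ be the blocks of $\omega$.

We first describe $f$ for large $s$. If $x\in\Omega$ and $s>0$, then $v\ne0$. Put $u=v/\|v\|$ and $\xi=1/s$. By (2.3),

$$q=\frac{(-\theta,u)}{\sqrt{1+\theta^2}},\qquad \theta=\xi\,u\cdot v'.$$

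So $(u,v',s)$ are coordinates on this part of $\Omega$. With $\zeta=sA\mathbf 1$, we have

$$f=\Phi(u,v';\xi,\zeta,A,B):=\tfrac12\|Aq\|^2+\tfrac12\|F\|^2,\qquad F=Bq+A(0,v')+\zeta.$$

We regard $(\xi,\zeta,A,B)$ as independent parameters. At the base point $(0,0,A_0,B_0)$,

$$\Phi=\tfrac12u^\top Su+\tfrac12(v'-\Gamma u)^\top Q_{22}(v'-\Gamma u).$$

This function has exactly two minimizers $\pm(v_1,\Gamma v_1)$, both nondegenerate. The function $\Phi$ is analytic, and it is coercive in $v'$ uniformly for parameters near the base point. Hence there are disjoint closed coordinate balls $V_\pm$ around the minimizers, and a number $\Delta>0$, such that for all parameters near the base point:

- $\Phi\ge\lambda_1/2+\Delta$ outside $V_+\cup V_-$;
- $\Phi$ is uniformly strongly convex on $V_\pm$ and has an interior minimizer there;
- the minimum values $\psi_\pm$ are less than $\lambda_1/2+\Delta$ and are analytic in the parameters.

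The derivatives of $\psi_\pm$ are the partial derivatives of $\Phi$ at the minimizer. Thus, at $\xi=0$,

$$\partial_\zeta\psi_\pm=F,\qquad \partial_\xi\psi_\pm=-(u\cdot v')\big(\langle Aq,A\mathbf 1\rangle+\langle F,B\mathbf 1\rangle\big). \tag{5.1}$$

If $\xi=0$ and $A=A_0$, then minimality in $v'$ and $A_0\mathbf 1=0$ show that $F$ is orthogonal to the range of $A_0$. This range contains $B_0\mathbf 1=-A_0(0,\tau)$. At the base point we therefore have

$$F=\pm\omega,\qquad A_0^\top\omega=0,\qquad \langle\omega,B_0\mathbf 1\rangle=0,\qquad \partial_\xi\psi_\pm=0. \tag{5.2}$$

**Theorem 5.1.** *Assume (A1), and let $\lambda_1$ be simple with $d\ne0$. Suppose that $\chi:=\langle\omega_i,\,n\,a_iq^*\rangle\ne0$ for some index $i$ and some pure unit quaternion $n$. The following holds for all small $h>0$.*

*(i) Replace $\breve a_i$ by $(\cos h+n\sin h)\breve a_i$, so that $\sigma=2\sin(h/2)$ and $\sigma'=O(h)$. There is a nonempty open set of initial points, of norm at most $C\sigma^{-1/3}$, from which every run converges to a stationary point that is not a global minimizer.*

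*(ii) Replace $\breve a_i$ by $(1+\epsilon hn)\breve a_i$, so that $\sigma=0$ and $\sigma'=h$. There is a nonempty open set of initial points, of norm at most $C/\sigma'$, from which every run satisfies $\|x_t\|\to\infty$.*

*Proof.* (i) Here $\langle\omega,A\mathbf 1\rangle=\chi h+O(h^2)$. By (5.1), (5.2) and Taylor's formula,

$$\psi_\pm=\tfrac12\lambda_1\pm\chi hs+O(s^{-2}+h+h^2s^2).$$

Put $s_0=\Lambda h^{-1/3}$, where $\Lambda$ is a large constant. Let $\varphi(s)$ be the minimum of $f$ over the points of $\Omega$ with a given value of $s$. For $s\in[s_0,3s_0]$ and small $h$,

$$\varphi(s)=\min\{\psi_+,\psi_-\}=\tfrac12\lambda_1-|\chi|hs+O(\Lambda^{-2}h^{2/3}+h),$$

with an implied constant independent of $\Lambda$. Choosing first $\Lambda$ large and then $h$ small, we obtain

$$\varphi(3s_0)<\min_{s_0\le s\le2s_0}\varphi(s).$$

Take $x_1$ in a small neighborhood of a point that attains $\varphi(3s_0)$. Then $\|x_1\|\le4s_0$. By monotonicity of $f(x_t)$, no iterate has $s_t\in[s_0,2s_0]$. By (4.1), all steps have length at most $C<s_0$, so the run cannot jump over this interval. Thus $s_t>2s_0$ for all $t$.

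The matrix $A$ is injective. Indeed, a unit null vector would have the form $p=\pm\mathbf 1+O(h)$, and then

$$0=\langle\omega,Ap\rangle=\langle\omega,(A-A_0)p\rangle=\pm\chi h+O(h^2),$$

which is impossible. So $f$ is coercive on $\Omega$, and the run converges by Lemma 4.1. Its limit has $s\ge2s_0$, and it is not a global minimizer by Lemma 2.3.

(ii) Now $A=A_0$ and $\zeta=0$. By (5.1) and the orthogonality of $F$ to $B_0\mathbf 1$,

$$\partial_\xi\psi_\pm\big|_{\xi=0}=\mp\,d\chi h+O(h^2).$$

Choose the sign that makes this positive. Denote the corresponding function of $\xi$ by $\psi$, and the corresponding ball by $W$. Since $\psi''$ is bounded, $\psi'>0$ on $[0,1/s_0]$, where now $s_0=\Lambda/h$ and $\Lambda$ is a large constant.

Consider the initial points with

$$2s_0<s<4s_0,\qquad (u,v')\in\operatorname{int}W,\qquad f(x)<\psi\big(1/(2s_0)\big).$$

They form a nonempty open set. We claim that all iterates satisfy $s_t>2s_0$ and $(u_t,v_t')\in W$.

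Assume this for $x_t$. The step has length at most $C$, so $s_{t+1}>s_0$. Hence

$$\tfrac12\lambda_1-Ch\le f(x_{t+1})\le f(x_t)\le\tfrac12\lambda_1+Ch.$$

This implies $(u_{t+1},v'_{t+1})\in V_+\cup V_-$. By (4.1), it also implies $\|r_t\|\le C\sqrt h$, so the iterate remains in $W$. Then

$$\psi(1/s_{t+1})\le f(x_{t+1})<\psi\big(1/(2s_0)\big),$$

and therefore $s_{t+1}>2s_0$. This proves the claim.

By Lemma 4.1, a cluster point would be stationary, with $s\ge2s_0$ and $(u,v')\in W$. It would minimize $\Phi$ over $W$ and satisfy $\psi'(1/s)=0$, which is impossible. Hence $\|x_t\|\to\infty$. □

**Example 5.2.** Let $\breve q^*=1$ and $\breve b_i=\breve a_i$, where

$$\breve a_1=\frac{3+4\mathbf i}5+\epsilon\,\frac{-16+12\mathbf i}{15},\qquad \breve a_2=\frac{4+3\mathbf j}5+\epsilon\,\frac{-9+12\mathbf j}{20},\qquad \breve a_3=1+\epsilon\,\frac{\mathbf k}2 .$$

With $M=\operatorname{diag}(36/25,\,64/25,\,4)$, we find

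$$(v,w)^\top Q(v,w)=v^\top Mv+(v+w)^\top M(v+w)+\|\mathbf k\times v\|^2 .$$

Hence $\Gamma=-I$ and $S=\operatorname{diag}(61/25,\,89/25,\,4)$. We get $v_1=\mathbf i$, $d=-1$ and $\omega=(0,0,\mathbf j)$. For $i=3$ and $n=\mathbf j$, we have $\chi=1$.

Assumptions (A1) and (A2) and the hypotheses of Theorem 5.1 hold for this instance, and hence for all nearby exact instances. Almost all of these also satisfy (A3), by Proposition 2.4. In the two cases of Theorem 5.1, $\rho$ has order $\sigma^{-1/3}$ and $1/\sigma'$, respectively. So the radius in (4.9) cannot be replaced by one of larger order.

Finally, we show that a nondegeneracy condition is needed even without noise.

**Theorem 5.3.** *Let the data be exact and satisfy (A1) and (A3), and let $\lambda_1$ be simple. The algorithm converges to $\pm x^*$ from almost every $x_1\in\Omega$ if and only if $d\neq0$.*

*Proof.* Sufficiency is Theorem 4.6(ii). Suppose that $d=0$.

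The function $\Phi$ depends on $\xi$ only through $\theta$. At $\pm(v_1,\Gamma v_1)$ we have $\theta=0$ for every $\xi$, and the derivative of $\Phi$ in $\theta$ vanishes by (5.2). So these two points are stationary for $\Phi$ for every $\xi$, and $\psi_\pm=\lambda_1/2$ for small $\xi$.

For fixed large $s$, the map $(u,v')\mapsto x$ has uniformly bounded derivative on $V_\pm$. By strong convexity, there is $s_0$ such that

$$0\le f_0(x)-\tfrac12\lambda_1\le C\|\operatorname{grad}f_0(x)\|^2\quad\text{whenever } s\ge s_0\text{ and } f_0(x)<\tfrac12\lambda_1+\Delta .$$

Let $f_0(x_1)<\lambda_1/2+\Delta$. By (4.1), each step has length at most a constant $C_2$. By Lemma 4.1(ii), the length of the run is at most a constant $C_3$ for as long as it stays in $s\ge s_0$. If $s_1>s_0+C_2+C_3$, induction shows that $s_t>s_0+C_2$ for all $t$. Therefore $f_0(x_t)\ge\lambda_1/2>0$ for all $t$. These initial points form a nonempty open set. □

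## 6 Conclusion

For exact calibration data with two nonparallel axes, the proximal linearized algorithm of [10] needs no boundedness hypothesis. For generic instances with small noise, it converges linearly to a global minimizer from almost every feasible point in a ball of radius $c\min\{\sigma^{-1/3},1/\sigma'\}$. The order of this radius cannot be improved in general. The constants depend on the instance and are partly obtained by compactness, so we give no numerical values for them. Large noise and motions with parallel axes are not covered.
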